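\documentclass[12pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\beq{\begin{equation}}
\def\eeq{\end{equation}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\ii{\mathrm{i}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Fitting curves to scattered data: no parameter has an unbiased estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Points on a circle, an ellipse or another analytic curve are observed
with Gaussian errors. We prove that if the position, orientation and
size of the curve are unknown, then no nonconstant parameter has an
unbiased estimate, even locally. Straight lines are the only
exception. For circles, conics and curves of higher degree we also
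find how small the bias can be. With $n$ points and a small noise
level $\sigma$, its logarithm has exact order $-n/\sigma^2$. This order
is reached by an estimate that has all moments and whose mean square
error is as close as desired to the Kanatani--Cram\'er--Rao bound.
\end{abstract}

\section{Introduction}

Methods for fitting a curve to noisy points are compared through
their biases and variances. Chernov 2009 showed that for the standard
geometric circle fit these quantities do not exist: the estimated
center and radius have no mean. One would like to know whether this
is the fault of one method, of the choice of parameters, or of the
problem itself. Can some other fit, perhaps in other parameters, have
the correct mean? If not, how close can it come, and at what cost in
variance? This paper answers these questions.

We use the functional errors-in-variables (EIV) model
\beq \label{model}
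   X_i=\xi_i+e_i,\qquad \xi_i\in\Gamma,\qquad i=1,\ldots,n.
\eeq
The curve $\Gamma\subset\R^2$ and the true points
$\xi=(\xi_1,\ldots,\xi_n)$ are unknown. The error vector
$(e_1,\ldots,e_n)$ is Gaussian with zero mean and a nonsingular
covariance matrix, which may be known. An estimate is any real
measurable function $T(X_1,\ldots,X_n)$, and $E_\xi T$ is its mean.

By a \emph{curve} we mean a one-dimensional real analytic submanifold
of the plane that is either connected or contained in the zero set of
a polynomial irreducible over $\C$. A \emph{similarity} is a
composition of translations, rotations and dilations. Let $\cC$ be a
family of curves and let $D_1,\ldots,D_n\subset\R^2$ be open sets,
which express prior knowledge of the true points. We call
$(\Gamma,\xi)$ \emph{admissible} if $\Gamma\in\cC$ and
$\xi_i\in\Gamma\cap D_i$ for all $i$. A \emph{parameter} is any
function $g\colon\cC\to\R$.

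\begin{theorem} \label{T1}
Let $\cC$ be invariant under similarities, and let none of its members
lie in a straight line. Suppose that
$$
   E_\xi|T|<\infty\qquad\text{and}\qquad E_\xi T=g(\Gamma)
$$
for all admissible $(\Gamma,\xi)$. Then $g(\Gamma)$ has the same value
for all admissible $(\Gamma,\xi)$.
\end{theorem}

Here $n$ is arbitrary, the sets $D_i$ may be tiny discs, and no
regularity of $T$ or $g$ is assumed. For straight lines the conclusion
is false, see Section~\ref{SecM}.

To measure the unavoidable bias we turn to the families used in
practice, and let the $e_i$ be independent with covariance
$\sigma^2\mathbf{I}$. Let $\phi_0,\ldots,\phi_p$ be linearly independent
real polynomials on $\R^2$ whose span is invariant under similarities.
Put $\phi=(\phi_1,\ldots,\phi_p)^T$ and
$$
   P_\theta=\phi_0+\theta\cdot\phi,\qquad
   \Gamma_\theta=\{P_\theta=0\}\subset\R^2 .
$$
Circles correspond to $\phi_0=x^2+y^2$ and $\phi=(x,y,1)^T$; adding
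$x^2-y^2$ and $xy$ gives ellipses. Fix a closed ball
$\Theta\subset\R^p$. For all $\theta$ in a neighborhood of $\Theta$ we
assume that $P_\theta$ is irreducible over $\C$ of degree at least two,
that $\nabla P_\theta\ne0$ on $\Gamma_\theta$, and that the parameter
$g(\theta)$ is real analytic with $\nabla g\neq0$. The
Kanatani--Cram\'er--Rao (KCR) bound for $g$ is
\beq \label{KCR}
   V=\sigma^2\,\nabla g(\theta)^T I(\theta,\xi)^{-1}\nabla g(\theta),
   \qquad
   I(\theta,\xi)=\sum_{i=1}^n
   \frac{\phi(\xi_i)\phi(\xi_i)^T}{|\nabla P_\theta(\xi_i)|^2}.
\eeq
Fix a closed disc $Q$ and $\delta>0$. Our global model is
$$
   \cM=\{(\theta,\xi)\colon \theta\in\Theta,\ \xi_i\in\Gamma_\theta\cap Q,\
   I(\theta,\xi)\ge\delta n\,\mathbf{I}\}.
$$
The last condition says that the true points are spread enough to
determine the curve. For $(\theta^0,\xi^0)\in\cM$ and a small $\rho>0$,
the local model $\cM_\rho$ consists of all $(\theta,\xi)$ with
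$\xi_i\in\Gamma_\theta$, $|\theta-\theta^0|<\rho$ and
$\max_i|\xi_i-\xi^0_i|<\rho$. All constants below may depend on the
family and on $\Theta,Q,\delta,g$, but not on $n$ or $\sigma$.

\begin{theorem} \label{T2}
Let $g$ be an algebraic function, such as a coordinate of the center,
the radius or a semiaxis. For every $\theta^0$ and $\rho$ there is
$C>0$ such that the following holds for all $n$, $\xi^0$ and
$\sigma\le1$. If $E_\xi|T|\le e^{n/\sigma^2}$ on $\cM_\rho$, then
$$
   \sup_{\cM_\rho}|E_\xi T-g(\theta)|\ge e^{-Cn/\sigma^2}.
$$
\end{theorem}

\begin{theorem} \label{T3}
For every $\eps>0$ there are $c,\rho,\sigma_*>0$ such that, for all
$n>p$ and $\sigma_0\le\sigma_*$, the inequalities
\beq \label{goal}
   |E_\xi T-g(\theta)|\le e^{-cn/\sigma_0^2},\qquad
   E_\xi\bigl(T-g(\theta)\bigr)^2\le(1+\eps)V
\eeq
can be achieved in each of the following senses.
\begin{itemize}
\item[\rm(a)] There is an estimate $T$, with all moments finite, that
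satisfies \eqref{goal} on the whole of $\cM$ when $\sigma=\sigma_0$.
\item[\rm(b)] For each $(\theta^0,\xi^0)\in\cM$ there is a polynomial
$T$ that satisfies \eqref{goal} on $\cM_\rho$ simultaneously for all
$\sigma\in[\sigma_0^2,\sigma_0]$.
\end{itemize}
\end{theorem}

So for small $\sigma$ the least possible maximal bias over a local
model, among estimates of moderate size, lies between
$e^{-Cn/\sigma^2}$ and $e^{-cn/\sigma^2}$. This covers $\sigma\to0$
with $n$ fixed, $n\to\infty$ with $\sigma$ fixed, and all joint limits.

\section{Historical remarks}

Anderson 1976 found that the orthogonal regression line has a slope
without a mean. After Chernov 2009 proved the analogous fact for the
geometric circle fit, Al-Sharadqah, Chernov and Huang 2013 extended it
to several algebraic fits. The Delogne--K{\aa}sa fit does have a mean
when $n>3$ (Zelniker and Clarkson 2006), but it is strongly biased on
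short arcs. All these results concern particular estimates.

Cram\'er--Rao bounds for unbiased estimates were derived by Chan and
Thomas 1995 for circles and by Kanatani 1998 for general curves. As
the usual fits are biased, Chernov and Lesort 2004 recast \eqref{KCR}
as a bound on the leading term of the variance for $\sigma\to0$.
Al-Sharadqah and Piga 2023 describe the original bound as vacuous, on
the grounds that all known estimates are biased. We know of no earlier
proof that unbiased ones cannot exist. Theorem~\ref{T1} gives one.

Much work has gone into reducing the bias. The `hyperaccurate' fits of
Kanatani 2006, Al-Sharadqah and Chernov 2009 and 2012, and Kanatani and
Sugaya 2013 cancel terms of order $\sigma^2$ in its formal expansion.
The 2012 paper points out that the variance has a theoretical lower
bound while the bias has none. Theorem~\ref{T2} supplies such a bound,
which no expansion in powers of $\sigma$ can detect. Theorem~\ref{T3}
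removes the bias to all orders, and it concerns true moments.
Adjusted least squares (Kukush et al.\ 2004, Usevich and Markovsky
2016) gives consistent fits through unbiased estimating equations; the
fits themselves are biased. We use the Gaussian deconvolution of
polynomials on which that method rests.

Complex analysis is an old tool in the theory of unbiased estimation,
see Linnik 1968 and, for measurement errors, Stefanski 1989. In
instrumental variables regression, Hirano and Porter 2015 ruled out
unbiased estimates when the model includes unidentified points.
Andrews and Armstrong 2017 showed that a sign restriction makes such
estimates possible again. By Theorem~\ref{T1}, no restriction to an
open set helps in curve fitting. The negative results of Somekh-Baruch
et al.\ 2016 have a different cause: they confine the values of the
estimate to the parameter set, which we do not.

Iterated bias correction for smooth functions of a Gaussian mean with
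known covariance is studied by Koltchinskii and Zhilova 2021. Our
construction is also iterative, but it uses fresh points at each step
and gains a factor $e^{-c/\sigma^2}$ each time. In part (a) we split
the data by adding and subtracting artificial noise, as Andrews and
Armstrong do.

\section{Methodological issues} \label{SecM}

\textbf{Fitting lines.} Let $\Gamma$ be the line $y=\alpha+\beta x$,
let $X_i=(x_i,y_i)$, and let $\sigma$ be known. Suppose that $D_2$ lies
to the right of $D_1$. If $d>0$ is the mean of $x_2-x_1$, then
$\exp(-r(x_2-x_1)-\sigma^2r^2)$ has mean $e^{-rd}$. Hence
$$
   \hat\beta=(y_2-y_1)\int_0^\infty
   e^{-r(x_2-x_1)-\sigma^2r^2}\,dr
$$
is unbiased for $\beta$. This is the estimate of Andrews and Armstrong
2017, based on a formula of Voinov and Nikulin 1993. So lines must be
excluded in Theorem~\ref{T1}. Lines and circles are alike as regards
the moments of the geometric fit, yet they differ as regards what can
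be estimated.

Invariance under rotations is needed too. For parabolas
$y=a+bx+cx^2$, the coefficient $c$ is the second divided difference of
three true points. If the order of their abscissas is known, double
integrals of the same kind give an unbiased estimate of $c$.

\medskip\textbf{Alternative parametrizations.} Chernov 2009 observes
that infinite moments can be cured by passing to the curvature $1/R$
or to normalized coefficients of the equation. Bias cannot be cured in
this way, since $g$ in Theorem~\ref{T1} is arbitrary. On the other
hand, Theorem~\ref{T3} shows that accuracy does not require heavy
tails. On $\cM$, the center and radius themselves have estimates with
all moments, with the smallest order of bias, and with a mean square
error that nearly meets the KCR bound.

\medskip\textbf{Structural model.} Let the $\xi_i$ be drawn
independently from an unknown distribution on $\Gamma$, and suppose
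that $T$ is unbiased for every such distribution. Put masses
$\pi_1,\ldots,\pi_n$ at $n$ given points of $\Gamma$. The mean of $T$ is
then a homogeneous polynomial in the masses, equal to
$g(\Gamma)(\sum\pi_i)^n$. Comparing the coefficients of
$\pi_1\cdots\pi_n$ shows that the symmetrization of $T$ is unbiased in
the functional model. So $g$ is constant in this case too.

\medskip\textbf{Scope.} Some bound on the size of $T$ is necessary in
Theorem~\ref{T2}: polynomials in $\xi$ have unbiased estimates, and
they approximate $g$ arbitrarily well on compact sets. We do not find
the best constants $c$ and $C$, and we treat unknown $\sigma$ only in
the local model. The estimates of Theorem~\ref{T3} are meant to show
what is possible; we make no claim about their computational cost.

\section{Proof of Theorem 1} \label{Sec1}

We identify the plane with $\C$, so that similarities are the maps
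$\zeta\mapsto\lambda\zeta+u$ with $\lambda\ne0$.

\medskip\textbf{Simple case: the radius.} The main idea is visible
when $g$ is the radius of a circle. Multiply all the true points by
$1+\ii r$, with $r$ real and small. The mean of the data depends
linearly on $r$, so the mean of $T$ extends holomorphically to a
strip $|{\rm Re}\,r|<r_0$. But the radius equals $R\sqrt{1+r^2}$, and
this has branch points at $r=\pm\ii$. In general we study what happens
at these values of $r$, where the complex similarity collapses the
plane onto a complex line.

\medskip\textbf{Holomorphic extension.} Let $\cU\subset\R^{2n}$ be the
interior of the convex hull of all admissible $\xi$. We claim that
every admissible $\xi$ lies in $\cU$. Otherwise some nonzero functional
${\rm Re}\sum c_i\zeta_i$ attains its minimum over admissible
configurations $\zeta$ at $\xi$. Since $\lambda\xi$ is admissible for
all $\lambda\in\C$ near 1, this forces $\sum c_i\xi_i=0$. So the
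minimum is attained at every such $\lambda\xi$. Sliding the $i$th point
along $\lambda\Gamma$ gives ${\rm Re}(\lambda c_i\tau_i)=0$, where
$\tau_i\neq0$ is tangent to $\Gamma$ at $\xi_i$. As $\lambda$ ranges
over an open set, $c_i=0$ for every $i$, a contradiction.

Up to a factor that is entire and has no zeros, $G(\xi)=E_\xi T$ is a
Laplace transform. Its set of absolute convergence is convex. Hence $G$
is holomorphic in the tube of all points of $\C^{2n}$ with real part in
$\cU$.

On each copy of $\C^2$ we use the coordinates $z=x+\ii y$ and
$w=x-\ii y$. Real points are those with $w=\bar z$, and the real part
of $(z,w)$ is the point $(z+\bar w)/2$ of the plane. Thus $G=G(z,w)$,
with $z,w\in\C^n$, is holomorphic wherever $(z+\bar w)/2\in\cU$.

\medskip\textbf{Complex similarities.} Fix an admissible
$(\Gamma,\xi)$. Near $\xi_i$ the curve has an equation
$\zeta=S_i(\bar\zeta)$, where $S_i$ is holomorphic in a disc about
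$\bar\xi_i$. (Up to conjugation $S_i$ is the Schwarz function, see Davis
1974.) Define
\beq \label{f}
   f(\lambda,u,\kappa,\nu,t)=G(z,w),\qquad
   z_i=\lambda S_i(t_i)+u,\quad w_i=\kappa t_i+\nu .
\eeq
Along the segment
\beq \label{seg}
   \lambda=1-r,\quad\kappa=1+r,\quad u=\nu=0,\quad t=\bar\xi,
   \qquad 0\le r\le1,
\eeq
we have $(z+\bar w)/2=\xi$. So $f$ is holomorphic in a bounded convex
neighborhood $\cN$ of this segment.

Let $\cN_0$ be a small piece, around the point $r=0$, of the manifold
$$
   \kappa=\bar\lambda,\qquad\nu=\bar u,\qquad\bar t_i\in\Gamma .
$$
It is totally real of maximal dimension, so a holomorphic function that
vanishes on $\cN_0$ vanishes on $\cN$. On $\cN_0$ the configuration in
\eqref{f} is real and admissible, and $f=g(\lambda\Gamma+u)$. Therefore
$\partial f/\partial t_i=0$ on $\cN_0$, and hence on $\cN$.

At $r=1$ we have $(z,w)=(0,2\bar\xi)$. Near this point expand
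$$
   G(z,w)=\sum_{k\ge0}H_k(z;w),
$$
where $H_k$ is a homogeneous polynomial of degree $k$ in $z$. We use
$w$ as a coordinate in place of $t$, so that $t_i=\mu w_i+v$ with
$\mu=1/\kappa$ and $v=-\nu/\kappa$. The part of $f$ of degree $k$ in
$(\lambda,u)$ is
\beq \label{part}
   H_k\bigl(\lambda S_1(\mu w_1+v)+u,\ldots,
   \lambda S_n(\mu w_n+v)+u;\,w\bigr),
\eeq
and it does not depend on $w$. By homogeneity it is determined by its
values at $\lambda=1$. The next lemma is where we use that $\Gamma$ is
not straight.

\begin{lemma}[Rigidity] \label{Lrig}
Let $H(z;w)$ be a homogeneous polynomial of degree $k\ge1$ in $z$, with
coefficients holomorphic in a polydisc $W=W_1\times\cdots\times W_n$.
Suppose that for all $u\in\C$ and all $(\mu,v)$ in some polydisc the
expression
$$
   \Phi(u,\mu,v)=H\bigl(S_1(\mu w_1+v)+u,\ldots,S_n(\mu w_n+v)+u;\,w\bigr)
$$
is defined and does not depend on $w\in W$. Then $\Phi=0$.
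\end{lemma}

We prove the lemma in the Appendix.

\medskip\emph{Proof of Theorem 1.} By the lemma, \eqref{part} vanishes
for $k\ge1$. For $k=0$ it equals $G(0,w)$, which is therefore constant
near $2\bar\xi$. So $f$ is constant near the end of the segment, and
hence on $\cN$. Comparing the two ends gives
$$
   g(\Gamma)=G(0,2\bar\xi).
$$
The function $G(0,w)$ is holomorphic on the convex set
$\{w\colon\bar w/2\in\cU\}$ and constant near one point, so it is
constant on that set. Thus $g(\Gamma)$ is the same for all admissible
pairs. \qed

\section{Proof of Theorem 2}

Suppose the theorem fails. Then there are local models with sample
sizes $n_j$ and noise levels $\sigma_j\le1$, and estimates $T_j$, such
that
$$
   E_\xi|T_j|\le e^{N_j},\qquad|E_\xi T_j-g(\theta)|\le e^{-jN_j},
   \qquad N_j=n_j/\sigma_j^2\ge1 .
$$

\textbf{Reduction to a fixed number of points.} Cover
$\Gamma_{\theta^0}\cap Q$ by open discs $D_1,\ldots,D_m$ of radius
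$\rho/2$ with centers $\zeta^0_l\in\Gamma_{\theta^0}$. Call
$(\theta,\zeta)$ admissible if $|\theta-\theta^0|<\rho$ and
$\zeta_l\in\Gamma_\theta\cap D_l$ for $l=1,\ldots,m$. Admissibility is
preserved by similarities close to the identity, so each admissible
$\zeta$ lies in the interior $\cU\subset\R^{2m}$ of their convex hull,
as in Section~\ref{Sec1}.

For each $i\le n_j$ choose $l(i)$ with $\xi_i^0\in D_{l(i)}$, and put
$\xi_i=\zeta_{l(i)}$. This maps admissible pairs into the $j$th local
model. Let $G_j(\zeta)=E_\xi T_j$. The function
$e^{|\xi|^2/2\sigma_j^2}E_\xi|T_j|$ is convex and $|\xi|^2\le Cn_j$, so
$E_\xi|T_j|\le e^{CN_j}$ for $\zeta\in\cU$. Adding an imaginary vector
$\ii\eta$ to $\xi$ multiplies the modulus of the Gaussian density by
$e^{|\eta|^2/2\sigma_j^2}$. Hence $|G_j|\le e^{CN_j}$ on each bounded
part of the tube over $\cU$.

\medskip\textbf{Passing to the limit.} Fix an admissible
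$(\theta,\zeta)$ and define $f_j$ from $G_j$ by \eqref{f}. The sets
$\cN$ and $\cN_0$ do not depend on $j$. The coefficient vector of the
curve $\lambda\Gamma_\theta+u$ is a rational function of
$\lambda,u,\bar\lambda,\bar u$, and analytic algebraic functions are
closed under composition. So there is a nonzero polynomial
$A(\lambda,u,\kappa,\nu;y)$ that vanishes on $\cN_0$ when
$y=g(\lambda\Gamma_\theta+u)$. It has positive degree in $y$. The
holomorphic functions $A(\cdot\,;f_j)$ are at most $Ce^{-jN_j}$ on
$\cN_0$ and at most $e^{CN_j}$ on $\cN$ in modulus.

The set $\cN_0$ is not pluripolar. By the two constants theorem (see
Klimek 1991), each compact subset of $\cN$ has an exponent
$\omega\in(0,1)$ such that
$|F|\le(\sup_{\cN_0}|F|)^\omega(\sup_{\cN}|F|)^{1-\omega}$ on it, for
every bounded holomorphic $F$. Hence $A(\cdot\,;f_j)\to0$ locally
uniformly.

Let $a$ be the leading coefficient of $A$ in $y$. Then $af_j$ solves a
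monic equation with locally bounded coefficients, so these functions
are locally bounded. So are the $f_j$, by the maximum principle on
small complex discs whose boundaries avoid $\{a=0\}$. A subsequence
therefore converges to a holomorphic function $f$ on $\cN$. This limit
equals $g(\lambda\Gamma_\theta+u)$ on $\cN_0$, so it does not depend
on $t$.

\medskip\textbf{The limit is constant.} Near the end of \eqref{seg},
take the part of $f$ of degree $k\geq1$ in $(\lambda,u)$, and let
$\Phi(u,\mu,v)$ be its value at $\lambda=1$. It is a limit of functions
of the form \eqref{part}. So for each $w$ it lies in the span of the
finitely many functions
$$
   \prod_l\bigl(S_l(\mu w_l+v)+u\bigr)^{\alpha_l},\qquad|\alpha|=k,
$$
of $(u,\mu,v)$. Near a point $w$ where this span has maximal dimension,
a fixed subset of these functions forms a basis. By Cramer's rule the
coordinates of $\Phi$ in this basis are holomorphic in $w$.
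Lemma~\ref{Lrig} now gives $\Phi=0$. As in Section~\ref{Sec1}, $f$ is
constant. Thus, along the subsequence,
$$
   G_j(0,w)\to g(\theta)\qquad\text{for all $w$ near $2\bar\zeta$}.
$$

Apply this first to $(\theta^0,\zeta^0)$. Every $\theta$ near $\theta^0$
has an admissible $\zeta$ near $\zeta^0$, and for it
$G_j(0,2\bar\zeta)\to g(\theta^0)$. Along a further subsequence the same
numbers tend to $g(\theta)$. So $g$ is constant near $\theta^0$, which
contradicts $\nabla g\ne0$. \qed

\section{Proof of Theorem 3}

\textbf{Blocks.} Let $Q'$ be the closed disc concentric with $Q$ and
twice as large. A \emph{reference} is a pair $(\theta^0,\xi^0)$ with
$\theta^0\in\Theta$, $\xi^0_i\in\Gamma_{\theta^0}\cap Q'$ and
$I(\theta^0,\xi^0)\ge\frac12\delta n\,\mathbf{I}$. All our bounds will be
uniform over references. Given one, we shift the parameter so that
$\theta^0=0$, and write $I=I(0,\xi^0)$.

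The summands of $I$ are bounded. So for some $c_0\in(0,1)$, deleting at
most $c_0n$ of them leaves a matrix that is at least
$\frac14\delta n\,\mathbf{I}$. By the Cauchy--Binet formula, some $p$ of
the remaining points have $|\det(\phi_j(\xi^0_i))|\ge\delta'$, where
$\delta'>0$ is a constant. We can therefore pick
$B=\max\{1,\lfloor c_0n/(p+1)\rfloor\}$ disjoint $p$-tuples with this
property. Distribute the other points evenly among them. This splits
the indices into $B$ \emph{blocks} of bounded size, each with more than
$p$ points. Let $I_b$ be the contribution of block $b$ to $I$.

Let $\gamma>0$, and let $k\ge2$ be an integer. Denote by $\cA$ the
Banach algebra of real power series in $\theta$ and one more variable
$s$, with the norm
$$
   \Bigl\|\sum a_{\alpha j}\theta^\alpha s^j\Bigr\|
   =\sum|a_{\alpha j}|\,\gamma^{|\alpha|}(\gamma^2/k)^j .
$$
If $|\theta|\le\gamma$ and $k\sigma^2\le\gamma^2$, then
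$|F(\theta,\sigma^2)|\le\|F\|$. The next lemma says that one block can
estimate $F(\theta,\sigma^2)$ up to the value of another series, which
is computed from the data and is much smaller than $F$.

\begin{lemma}[Contraction] \label{Lcon}
For every sufficiently small $\gamma$ there are $\eta_0,C>0$ with the
following property. For each $k\ge2$ and each block $b$ there are
bounded linear maps $h_b\colon\cA\to\R$ and $K_b\colon\cA\to\cA$ that
depend polynomially on the data in the block and satisfy
{\rm(i)--(iii)} for all $F\in\cA$. Here
$\eta=\max_{i\in b}|\xi_i-\xi_i^0|+\sigma\sqrt k$.
\begin{itemize}
\item[\rm(i)] If $\xi_i\in\Gamma_\theta$ for $i\in b$,
$|\theta|\le\gamma$ and $k\sigma^2\le\gamma^2$, then
$$
   F(\theta,\sigma^2)=E\,h_bF+E\,(K_bF)(\theta,\sigma^2).
$$
\item[\rm(ii)] If $\eta\le\eta_0$, then
$$
   E|h_bF|^2\le Ce^{2k}\|F\|^2,\qquad E\|K_bF\|^2\le e^{-6k}\|F\|^2 .
$$
If we only know that $\xi_i\in Q'$ and $k\sigma^2\le1$, both means are
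at most $C^k\|F\|^2$.
\item[\rm(iii)] If $\eta\le\eta_0$ and $F$ does not depend on $s$, then
the standard deviation of $h_bF-\nabla F(0)\cdot\ell_b$ is at most
$C\sigma\eta\|F\|$. Here $\ell_b$ is an affine function of the data in
the block, the same for all $F$, with covariance $\sigma^2I_b^{-1}$.
\end{itemize}
\end{lemma}

This lemma is also proved in the Appendix. We fix $\gamma$ so small
that, in addition, $\|g\|\le C$ for all references.

\medskip\textbf{Local model: part (b).} Put
$k=\lfloor c_1/\sigma_0^2\rfloor$. On $\cM_\rho$ we have
$\eta\le\rho+\sqrt{c_1}$, so the lemma applies if $\rho$ and $c_1$ are
small. Let
$$
   F_b(\theta)=g(\theta)+
   \bigl(BI_bI^{-1}\nabla g(0)-\nabla g(0)\bigr)\cdot\theta .
$$
Then $\|F_b\|\le C$ and $B^{-1}\sum_bF_b=g$. Numbering the blocks modulo
$B$, we define
\beq \label{T}
   T=\sum_{l=0}^{B-1}T_l,\qquad
   T_l=\frac1B\sum_{b=1}^B h_{b+l}K_{b+l-1}\cdots K_bF_b ,
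\eeq
where the product of the $K$'s is empty for $l=0$. This is a polynomial
in the data.

The series $K_{b+l-1}\cdots K_bF_b$ is independent of block $b+l$, so we
may apply the lemma to it conditionally. By (i) the sum over $l$
telescopes:
$$
   g(\theta)-E\,T=\frac1B\sum_b
   E\,(K_{b+B-1}\cdots K_bF_b)(\theta,\sigma^2).
$$
By (ii) this is at most $Ce^{-3kB}$ in absolute value. Since $B\ge n/C$,
the first inequality in \eqref{goal} holds for suitable $c$ and
$\sigma_*$.

For $l\ge1$ each summand of $T_l$ has mean square at most $Ce^{-4kl}$,
and it shares a block with at most $2l+1$ summands. Thus
\beq \label{varl}
   {\rm Var}\,T_l\le C(2l+1)e^{-4kl}/B .
\eeq
The summands of $T_0$ are independent. Their linear parts from (iii)
contribute $\nabla g(0)^TI^{-1}\sum_bI_b\ell_b$, whose variance is
$V^0=\sigma^2\nabla g(0)^TI^{-1}\nabla g(0)$. Altogether
\beq \label{var}
   \sqrt{{\rm Var}\,T}\le\sqrt{V^0}+
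   C\bigl(\sigma(\rho+\sqrt{c_1})+e^{-2k}\bigr)/\sqrt n .
\eeq
On $\cM_\rho$ we have $V\ge\sigma^2/(Cn)$ and $V^0\le(1+C\rho)V$. Choose
$\rho$ and $c_1$ small in terms of $\eps$, and then choose $\sigma_*$
small. Since $\sigma\ge\sigma_0^2$, both $e^{-2k}/\sqrt n$ and the bias
are then negligible against $\sqrt V$. This proves (b).

\medskip\textbf{Global model: part (a).} Now $\sigma=\sigma_0$ is known,
and we obtain a reference from the data. Let $Z$ be an independent
standard normal vector in $\R^{2n}$. Fix $a$ large in terms of $\eps$
and set
$$
   X'=X+a\sigma Z,\qquad X''=X-\sigma Z/a .
$$
These are independent observations of $\xi$, with variances
$(1+a^2)\sigma^2$ and $(1+a^{-2})\sigma^2$ per coordinate. Write
$e'=X'-\xi$.

Let $(\theta^0,\tilde\xi)$ minimize $|X'-\tilde\xi|$ over the compact set
$\cM$. Let $\xi_i^0$ be a point of $\Gamma_{\theta^0}\cap Q'$ nearest to
$X_i'$. We make all choices measurably. If $(\theta^0,\xi^0)$ is not a
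reference, put $T=0$. Otherwise form the blocks, number them in a
uniformly random order, and compute \eqref{T} from $X''$ with
$k=\lfloor c_1/((1+a^{-2})\sigma^2)\rfloor$.

We have $|\tilde\xi-\xi|\le2|e'|$ and
$|(\theta^0-\theta)\cdot\phi(\xi_i)|=|P_{\theta^0}(\xi_i)|
\le C|\xi_i-\tilde\xi_i|$. The lower bound on $I(\theta,\xi)$ gives
$|\theta^0-\theta|\le C|e'|/\sqrt n$. So on the event
$\cE=\{|e'|^2\le\tau^2n\}$, with a small constant $\tau$,
$$
   |\theta^0-\theta|\le C\tau,\qquad
   |\xi_i^0-\xi_i|\le2|e_i'|+C\tau .
$$
The second bound holds because $\Gamma_{\theta^0}$ passes within $C\tau$
of $\xi_i$. On $\cE$ the matrices $I(\theta^0,\xi^0)$ and $I(\theta,\xi)$
thus differ by at most $C\tau n$. Hence we do have a reference, and the
quantity $V^0$ for $X''$ is at most $(1+C\tau)(1+a^{-2})V$.

Take $\tau$ so that $C\tau<\rho/3$. Call an index \emph{bad} if
$|e'_i|>\rho/3$, and a block bad if it contains a bad index. Indices are
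bad independently, with some probability $\pi$. For small $\sigma$,
Gaussian tail bounds give
$$
   \pi\le e^{-c_2/\sigma^2},\qquad \Pr(\cE^c)\le e^{-c_2n/\sigma^2},
$$
where $c_2$ does not depend on $c_1$. By decreasing $c_1$ we ensure that
$C^k\pi\le e^{-k}$ and $C^{kn}\Pr(\cE^c)\le e^{-kn}$ for the constants
$C$ that occur below.

We condition on $X'$ and the order of the blocks. By the last part of
(ii), the conditional mean square of $T$ is always at most $C^{kn}$. So
$\cE^c$ contributes at most $e^{-kn}$ to the bias and to the mean square
error.

On $\cE$ the identity (i) holds for every block. The argument for (b)
applies, except that each bad block in a product costs an extra factor
$C^k$ in mean square. Let $\chi_b$ indicate that the block in position
$b$ is bad, and let $m$ be the number of bad indices. For any $j$
distinct positions,
$$
   E\Bigl[1_\cE\prod\chi_b\Bigr]\le
   \frac{E\,m(m-1)\cdots(m-j+1)}{B(B-1)\cdots(B-j+1)}
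   \le\Bigl(\frac{n\pi}{B/e}\Bigr)^j\le(C\pi)^j .
$$
Expanding the product, we get for any $l$ distinct positions
$$
   E\Bigl[1_\cE\prod(1+C^k\chi_b)\Bigr]\le(1+C^{k+1}\pi)^l\le2^l .
$$
Now integrate the conditional bounds over $\cE$. The squared conditional
bias contributes at most $C2^Be^{-6kB}$. The bound \eqref{varl} gains a
factor $2^{l+1}$, which changes only the constant in \eqref{var}. Bad
blocks add at most $C^k\pi/n\le e^{-k}/n$ to the variance of $T_0$. So
\eqref{goal} holds on all of $\cM$, with a smaller $c$.

The estimate has all moments, being a polynomial in $X''$ with bounded
degree and bounded coefficients (for given $n$ and $\sigma$). Finally,
average it over $Z$ and the random order. The result depends on $X$
alone and has the same mean. By Jensen's inequality its mean square
error and absolute moments do not increase. \qed

\section*{Appendix}

\textbf{Proof of Lemma \ref{Lrig}: transcendental curves.} Suppose
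first that none of the $S_i$ is an algebraic function. Fix
$w_2,\ldots,w_n$. Let $c_1,\ldots,c_L$ be a basis of the space of
functions of $w_1$ spanned by 1 and the coefficients of $H$. We claim
that for a dense set of $(\mu,v)$ the functions
\beq \label{indep}
   c_l(w_1)\,S_1(\mu w_1+v)^a,\qquad 1\le l\le L,\quad0\le a\le k,
\eeq
are linearly independent.

Fix $w^*\in W_1$ and the value $t=\mu w^*+v$, and put $x=w_1-w^*$. The
Taylor coefficients in $x$ of $c_l(w^*+x)S_1(t+\mu x)^a$ are polynomials
in $\mu$. If these series were dependent for infinitely many $\mu$, all
maximal minors of their coefficient matrix would vanish identically. We
would then have
$$
   \sum_{a,l}b_{al}(\mu)\,c_l(w^*+x)\,S_1(t+\mu x)^a=0
$$
with polynomials $b_{al}$, not all zero, whenever $x$ and $\mu x$ are
small. The $c_l$ are independent, so we can fix a small $x\ne0$ for
which the polynomials $\sum_lb_{al}(\mu)c_l(w^*+x)$ in $\mu$ are not all
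zero. Substituting $\mu=y/x$ shows that $S_1(t+y)$ is algebraic in $y$,
a contradiction. So for each $t$ only finitely many $\mu$ are
exceptional, which proves the claim.

Substitute $z_i=S_i(\mu w_i+v)+u$ in $H$ for $i\ge2$, and regard the
result as a polynomial in $z_1$. At $z_1=S_1(\mu w_1+v)+u$ its value does
not depend on $w_1$. When the functions \eqref{indep} are independent,
this forces the coefficients of all positive powers of $z_1$ to vanish.
By continuity they vanish for all $(\mu,v)$. So we may replace $H$ by
$H(0,z_2,\ldots,z_n;w)$ without changing $\Phi$. Treating
$z_2,\ldots,z_n$ in the same way gives $\Phi=H(0;w)=0$.

\medskip\textbf{Proof of Lemma \ref{Lrig}: algebraic curves.} Now let
some $S_i$ be algebraic. By our definition of a curve, there is then an
irreducible polynomial $P$ with $P(\zeta,\bar\zeta)=0$ on all of
$\Gamma$. So $P(S_i(t),t)=0$ for every $i$. The degree of $P$ is at least
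two, as $\Gamma$ is not in a line. The polynomial
$\overline{P(\bar t,\bar z)}$ also vanishes on $\Gamma$, so it is
proportional to $P(z,t)$. Hence $P$ has the same degree $m$ in each
variable. The product of the $m$ roots $z$ of $P(z,t)=0$ is therefore
$O(|t|^m)$, and
\beq \label{root}
   \text{for large $|t|$ some root satisfies $|z|\le C|t|$.}
\eeq
Let $\Sigma$ be the finite set of $t$ for which there are fewer than $m$
distinct roots. Since $P$ is irreducible, loops in $\C\setminus\Sigma$
permute the roots transitively.

We first show that $\Phi$ is entire. The set
$$
   \Omega=\{(\mu,v,w)\in\C^2\times W\colon
   \mu w_i+v\notin\Sigma\text{ for all }i\}
$$
is connected. Choosing a root $z_i$ of $P(z_i,\mu w_i+v)=0$ for each $i$
gives a covering $\tilde\Omega\to\Omega$ with $m^n$ sheets. For fixed
$u$, the function $\Psi=H(z_1+u,\ldots,z_n+u;w)$ is holomorphic on
$\tilde\Omega$.

For each $i$ there is a nonempty open set of $(\mu,v)$, with $\mu$ large,
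for which the disc $\mu W_i+v$ contains $\Sigma$. Over such a point,
loops of $w_i$ alone permute the values of $z_i$ transitively and fix the
other $z_j$. Carrying these loops to a common base point, we see that
$\tilde\Omega$ is connected. By hypothesis $\partial\Psi/\partial w=0$ on
an open subset of $\tilde\Omega$, so this holds everywhere. The same
loops now show that $\Psi$ agrees on any two sheets that differ only in
$z_i$. This holds first over an open subset of $\Omega$, and then over
all of $\Omega$ by analytic continuation. Thus $\Psi$ does not depend on
the choice of roots.

For $(\mu,v)$ outside the finite set $\{0\}\times\Sigma$, the allowed $w$
form a nonempty connected set. So $\Psi$ defines a holomorphic function
of $(u,\mu,v)$ there, which continues $\Phi$. It is entire by Hartogs'
theorem, and we may compute it with any allowed $w$ and any roots.

Next we bound its growth. Fix two distinct points in each $W_i$. For any
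$(\mu,v)$, one of them satisfies $|\mu w_i+v|\ge c(|\mu|+|v|)$. For large
$|\mu|+|v|$ we use these $w_i$ and the roots \eqref{root}, and obtain
$$
   |\Phi(u,\mu,v)|\le C(1+|u|+|\mu|+|v|)^k .
$$
By the maximum principle this holds for all $(\mu,v)$. So $\Phi$ is a
polynomial of degree at most $k$.

Finally, let $S$ be one branch of the root on a small disc outside
$\Sigma$, and use this same branch for every $i$. For fixed $w$, for $v$
in the disc and small $\mu$,
\beq \label{same}
   \Phi(u,\mu,v)=H\bigl(S(\mu w_1+v)+u,\ldots,S(\mu w_n+v)+u;\,w\bigr).
\eeq
The first $n$ arguments vanish on the arc $\{u=-S(v),\ \mu=0\}$, so
$\Phi$ vanishes to order $k$ along it. Its derivatives of order $k-1$ are
affine functions that vanish on the arc. Since $S$ is not affine, they
are multiples of $\mu$. So the only derivative of order $k$ that can be
nonzero is $\partial_\mu^k\Phi$, and Taylor's formula at a point of the
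arc gives $\Phi=b\mu^k$ for a constant $b$. Put $u=-S(v)$ in
\eqref{same}, divide by $\mu^k$ and let $\mu\to0$. We get
$b=S'(v)^kH(w;w)$ for all $v$ in the disc. As $S'$ is not constant,
$b=0$. \qed

\medskip\textbf{Proof of Lemma \ref{Lcon}.} Let $x=(x_i)_{i\in b}$ denote
the points of the block, each measured from its reference position
$\xi^0_i$. We use the same coordinates for $X$ and $\xi$, and we write
$P_\theta(x_i)$ and $\phi_j(x_i)$ for the values at the corresponding
points of the plane. Until $\gamma$ is chosen, constants do not depend
on $\gamma$. They never depend on $k$.

Let $\hat\theta(x)$ minimize
$\sum_{i\in b}P_\theta(x_i)^2/|\nabla P_0(\xi_i^0)|^2$. It is a rational
function, holomorphic and bounded in a fixed polydisc about 0, with
$\hat\theta(0)=0$. Its linear part is
$$
   \ell_b(x)=-I_b^{-1}\sum_{i\in b}\phi(\xi^0_i)\,
   \frac{\nabla P_0(\xi^0_i)\cdot x_i}{|\nabla P_0(\xi^0_i)|^2},
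$$
and $\ell_b(X)$ has covariance $\sigma^2I_b^{-1}$. Let $\Lambda(x)$ be the
determinant of the matrix $(\phi_j(x_i))$, where $0\le j\le p$ and $i$
runs over the selected $p$-tuple and one more index of the block. Its
gradient at 0 in that last point has length at least
$\delta'|\nabla P_0|$, which is bounded below. For complex $(\theta,x)$
near 0,
\beq \label{onmodel}
   P_\theta(x_i)=0\text{ for all }i\in b
   \quad\Longrightarrow\quad
   \hat\theta(x)=\theta\text{ and }\Lambda(x)=0 .
\eeq

Give the monomial $M=\theta^\alpha s^j$ the \emph{weight}
$d=|\alpha|+2j$, so that $\|M\|=\gamma^dk^{-j}$. Suppose that $d\le k+1$.
Introduce a scalar variable $y$ and solve the Cauchy problem
\beq \label{wave}
   \Delta_xU=\partial_y^2U,\qquad
   U-\hat\theta(x)^\alpha y^{2j}\ \text{ is divisible by }\Lambda(x)^2 .
\eeq
The surface $\Lambda=0$ is noncharacteristic at 0, uniformly over blocks
and references. The Cauchy data come from a function bounded by 1 in a
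fixed polydisc. The linear Cauchy--Kovalevskaya theorem (H\"ormander
1983, Section 9.4) gives a unique solution, holomorphic and bounded by
$C$ in a smaller polydisc; neither $C$ nor this polydisc depends on the
data. The solution has no terms of degree less than $d$. Indeed, its
lowest homogeneous part would otherwise be a nonzero solution with zero
Cauchy data on the tangent hyperplane.

The functions $P_\theta(x_i)$, $i\in b$, form part of a holomorphic
coordinate system in $(\theta,x,y)$ near 0. So \eqref{onmodel} and
\eqref{wave} give
$$
   \theta^\alpha y^{2j}-U(x,y)=\sum_{i\in b}P_\theta(x_i)\,q_i(\theta,x,y),
$$
with $q_i$ holomorphic and bounded by $C$ in a fixed polydisc. Let
$[\,\cdot\,]$ denote the sum of the Taylor terms of degree less than
$3k$, and define the polynomial
\beq \label{r}
   r(\theta,x,y)=\theta^\alpha y^{2j}-[U]-\sum_{i\in b}P_\theta(x_i)[q_i].
\eeq
Its terms have degrees between $3k$ and $3k+C$. By Cauchy's inequalities
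the absolute values of its coefficients add up to at most $C^k$. With the
convention $(-1)!!=1$, put
$$
   u_M(x)=\frac{[U](x,0)}{(2j-1)!!},\qquad
   r_M(x)=\frac{\bigl(e^{s(\partial_y^2-\Delta_x)/2}\,r\bigr)(\theta,x,0)}
   {(2j-1)!!}\in\cA .
$$

Let $s=\sigma^2$, and let $Y$ be normal with mean 0 and variance $s$. On
polynomials, averaging over the noise in $X$ acts as $e^{s\Delta_x/2}$,
and averaging over $Y$ acts as $e^{s\partial_y^2/2}$. The polynomial
$[U]$ still solves the wave equation, so $E[U](X,0)=E[U](\xi,Y)$. Also
$(2j-1)!!\,E\,r_M(X)=E\,r(\theta,\xi,Y)$. Now put $x=\xi$ and $y=Y$ in
\eqref{r}, with the true points on $\Gamma_\theta$. The last sum
vanishes, and taking means gives
\beq \label{exact}
   M(\theta,\sigma^2)=E\,u_M(X)+E\,r_M(X)(\theta,\sigma^2).
\eeq
This is a polynomial identity, so it holds however far $\xi$ is from the
reference.

We turn to bounds. For $l\le3k+C$ we have
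$(E|X|^{2l})^{1/2}\le(C\eta)^l$. Moreover
$(2j-1)!!\ge j!\ge k^je^{-k}$. The part of $U$ of degree $l$ has
coefficients with absolute sum at most $C^{l+1}$, and it vanishes for
$l<d$. So for small $\eta$
\beq \label{ub}
   \bigl(E|u_M(X)|^2\bigr)^{1/2}\le Ce^k(C\eta/\gamma)^d\,\|M\| .
\eeq
Each application of $s(\partial_y^2-\Delta_x)$ to $r$ lowers the degree
in $(x,y)$ by two, multiplies the absolute sum of the coefficients by at
most $Ck^2$, and brings a factor $s$ of norm $\gamma^2/k$. The
exponential thus costs a factor $\sum_l(Ck)^l/l!=e^{Ck}$. If
$C\eta\le\gamma\le1$, we obtain
\beq \label{rb}
   \bigl(E\|r_M(X)\|^2\bigr)^{1/2}\le C^k\gamma^{3k-d}\|M\|
   \le(C\gamma)^k\|M\| .
\eeq

We now define the maps on monomials. If $M$ has weight less than $k$, set
$$
   h_bM=u_M(X),\qquad K_bM=r_M(X).
$$
Otherwise fix a factorization $M=M'M''$ in which $M'$ has weight $k$ or
$k+1$, and set
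$$
   h_bM=0,\qquad K_bM=\bigl(u_{M'}(X)+r_{M'}(X)\bigr)M''.
$$
Only finitely many polynomials $u_M,r_M$ occur. So these maps extend to
bounded linear maps on $\cA$ that are polynomial in $X$, and
\eqref{exact} gives (i).

Choose $\gamma$ so that the factor $(C\gamma)^k$ in \eqref{rb} is at most
$\frac12e^{-3k}$ for all $k\ge2$. Then choose $\eta_0$, much smaller than
$\gamma$, so that the factor in \eqref{ub} is at most $\frac12e^{-3k}$
whenever $d\ge k$. This proves the first two bounds in (ii) for
monomials. They extend to $\cA$ by Minkowski's inequality, since its norm
is a weighted $\ell^1$ norm. If $\eta$ is merely bounded, the same
computations give the bound $C^k$, where $C$ now depends on $\gamma$.

For (iii), let $M=\theta^\alpha$ with $d=|\alpha|<k$; monomials of higher
weight contribute nothing. If $d=0$, then $u_M=1$. If $d=1$, then by
\eqref{wave} the linear part of $u_M$ is the corresponding component of
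$\ell_b$. If $d\ge2$, there is no linear part. The gradient of the
remaining terms, evaluated at $X$, has $L^2$ norm at most
$$
   \sum_{l\ge\max\{d,2\}}l\,C^{l+1}(C\eta)^{l-1}
   \le C\gamma^{-2}\eta\,\|M\| .
$$
The Gaussian Poincar\'e inequality
${\rm Var}\,\psi(X)\le\sigma^2E|\nabla\psi(X)|^2$ and summation over
monomials give (iii). \qed

\bigskip
\centerline{\sc References}

\medskip\noindent
Al-Sharadqah A and Chernov N (2009) Error analysis for circle fitting
algorithms. \emph{Electron. J. Statist.}, \textbf{3}, 886--911.

\medskip\noindent
Al-Sharadqah A and Chernov N (2012) A doubly optimal ellipse fit.
\emph{Comp. Stat. Data Anal.}, \textbf{56}, 2771--2781.

\medskip\noindent
Al-Sharadqah A, Chernov N and Huang Q (2013) Errors-in-variables
regression and the problem of moments. \emph{Braz. J. Probab. Stat.},
\textbf{27}, 401--415.

\medskip\noindent
Al-Sharadqah A and Piga G (2023) Fitting concentric elliptical shapes
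under general model. arXiv:2308.04970.

\medskip\noindent
Anderson T W (1976) Estimation of linear functional relationships:
approximate distributions and connections with simultaneous equations
in econometrics. \emph{J. R. Statist. Soc. B}, \textbf{38}, 1--36.

\medskip\noindent
Andrews I and Armstrong T B (2017) Unbiased instrumental variables
estimation under known first-stage sign. \emph{Quant. Econ.},
\textbf{8}, 479--503.

\medskip\noindent
Chan Y T and Thomas S M (1995) Cramer--Rao lower bounds for estimation
of a circular arc center and its radius. \emph{Graph. Models Image
Process.}, \textbf{57}, 527--532.

\medskip\noindent
Chernov N (2009) Fitting circles to scattered data: parameter estimates
have no moments. arXiv:0907.0429.

\medskip\noindent
Chernov N and Lesort C (2004) Statistical efficiency of curve fitting
algorithms. \emph{Comp. Stat. Data Anal.}, \textbf{47}, 713--728.

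\medskip\noindent
Davis P J (1974) \emph{The Schwarz Function and Its Applications}.
Mathematical Association of America.

\medskip\noindent
Hirano K and Porter J R (2015) Location properties of point estimators
in linear instrumental variables and related models. \emph{Econometric
Rev.}, \textbf{34}, 720--733.

\medskip\noindent
H\"ormander L (1983) \emph{The Analysis of Linear Partial Differential
Operators I}. Springer.

\medskip\noindent
Kanatani K (1998) Cramer--Rao lower bounds for curve fitting.
\emph{Graph. Models Image Process.}, \textbf{60}, 93--99.

\medskip\noindent
Kanatani K (2006) Ellipse fitting with hyperaccuracy. In \emph{Proc.
European Conf. Computer Vision}, pp.\ 484--495.

\medskip\noindent
Kanatani K and Sugaya Y (2013) Hyperaccurate correction of maximum
likelihood for geometric estimation. \emph{IPSJ Trans. Comput. Vision
Appl.}, \textbf{5}, 19--29.

\medskip\noindent
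Klimek M (1991) \emph{Pluripotential Theory}. Oxford University Press.

\medskip\noindent
Koltchinskii V and Zhilova M (2021) Efficient estimation of smooth
functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e
Probab. Statist.}, \textbf{57}, 351--386.

\medskip\noindent
Kukush A, Markovsky I and Van Huffel S (2004) Consistent estimation in
an implicit quadratic measurement error model. \emph{Comp. Stat. Data
Anal.}, \textbf{47}, 123--147.

\medskip\noindent
Linnik Yu V (1968) \emph{Statistical Problems with Nuisance
Parameters}. American Mathematical Society.

\medskip\noindent
Somekh-Baruch A, Leshem A and Saligrama V (2016) On the non-existence
of unbiased estimators in constrained estimation problems.
arXiv:1609.07415.

\medskip\noindent
Stefanski L A (1989) Unbiased estimation of a nonlinear function of a
normal mean with application to measurement error models. \emph{Comm.
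Statist. Theory Methods}, \textbf{18}, 4335--4358.

\medskip\noindent
Usevich K and Markovsky I (2016) Adjusted least squares fitting of
algebraic hypersurfaces. \emph{Linear Algebra Appl.}, \textbf{502},
243--274.

\medskip\noindent
Voinov V G and Nikulin M S (1993) \emph{Unbiased Estimators and Their
Applications}, Vol.\ 1. Kluwer.

\medskip\noindent
Zelniker E E and Clarkson V L (2006) A statistical analysis of the
Delogne--K{\aa}sa method for fitting circles. \emph{Digit. Signal
Process.}, \textbf{16}, 498--522.

\end{document}
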